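\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\SL}{\mathrm{SL}}

\title{The Description Length of Exact ReLU Networks for Parametric Quadratic Programming with Applications in Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a polynomial, how many bits a ReLU network with rational weights needs to solve a parametric convex quadratic program exactly. Suppose that the data are rational with $L$ bits, that the set of feasible parameters has nonempty interior, and that the solution is unique for each feasible parameter. Let $\Lambda$ be the least common denominator of the coefficients of the piecewise affine solution map. Then every exact network has at least $\log_2\Lambda$ bits, and some exact network has $\poly(L+\log\Lambda)$ bits, however many regions there are. The upper bound comes from a general simulation theorem. If a continuous piecewise affine function on $\reals^n$ has integer coefficients of polynomial bit length and can be evaluated by polynomial size Boolean circuits, then polynomially many additions, subtractions and maxima compute it at every real input. One example is the value of a maximum weight matching. For input constrained model predictive control with reference preview, the lower bound is exponential in the horizon for every scalar plant with nonzero rational coefficients and positive rational cost weights.
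\end{abstract}

\section{Introduction}

In linear Model Predictive Control (MPC) the same quadratic program (QP) is solved at every sampling instant, with new values of a parameter such as the measured state or a reference trajectory. For a strictly convex QP the solution is a continuous piecewise affine function of the parameter \cite{bemporad}. The matrices are known in advance, so a basic design question is how much of the linear algebra can be moved offline.

Existing methods divide the work in different ways. Active set methods, interior point methods, and Newton-type methods such as FBstab \cite{fbstab} compute or update a factorization online. First order methods \cite{gpad,osqp} can be run using only precomputed matrices and clipping, which makes them simple to implement and certify, but in general they reach the solution only in the limit. Explicit MPC \cite{bemporad} is exact and needs no online division, but it stores an affine law for each region, and the number of regions can be exponential.

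Networks of rectified linear units (ReLUs) offer a way to combine the last two approaches. A fixed number of iterations of a clipping based method with fixed parameters is a ReLU network. So is every continuous piecewise affine function on $\reals^n$ \cite{arora}, and a deep network of modest size can have exponentially many regions. This has motivated exact network representations of MPC laws \cite{karg,lupu}, whose size bounds depend on the number of regions or affine pieces. Bounds that avoid this dependence are available for approximations \cite{liyou}. A similar question has been raised in combinatorial optimization. Hertrich and Sering \cite{sering} constructed exact networks of polynomial size for minimum spanning trees and maximum flows, and asked which other polynomial time problems, such as weighted matching, admit them. Hertrich and Loho \cite{loho} showed that monotone networks for matching must have exponential size.

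In this paper we show that, for networks measured in bits, the answer to both questions is arithmetic. Beyond ordinary Boolean complexity and the magnitude of the coefficients, the only obstruction to a short exact network is the least common denominator $\Lambda$ of the affine pieces.

The contributions are as follows.
(i) We prove that a continuous piecewise affine function with integer coefficients, on a rational polyhedron with nonempty interior, is computed exactly by a circuit of additions, subtractions and maxima. Its size is polynomial in the dimension, the bit lengths of the coefficients and inequalities, and the Boolean circuit complexity of the function (Theorem~\ref{thm:synthesis}).
(ii) For rational parametric convex QPs with unique solutions and a full dimensional parameter set, we show that the shortest exact rational network has between $\log_2\Lambda$ and $\poly(L+\log\Lambda)$ bits, where $L$ is the length of the data (Theorem~\ref{thm:qp}).
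(iii) We consider input constrained MPC with reference preview over a horizon $N$, for any scalar plant with nonzero rational coefficients and positive rational cost weights. Exact rational networks of any depth need $2^{\Omega(N)}$ bits. With arbitrary real weights, exact networks of depth $d$ need $2^{\Omega(N/d)}$ nodes (Theorem~\ref{thm:mpc}).
(iv) We obtain exact networks of polynomial size for the optimal value of every polynomial time $0/1$ linear optimization problem, as a function of its real objective vector. This includes assignment and matching (Corollary~\ref{cor:comb}).

The closest precursors of (i) are the preprocessing method of Frank and Tardos \cite{frank} and the transfer theorems of Fournier and Koiran \cite{fournier}. Both reduce questions about real inputs to Boolean computations, using machines that branch. A network cannot branch, and to our knowledge no general exact simulation without branching was known. Depth and size tradeoffs of the form in (iii) are known for highly oscillatory functions \cite{telgarsky}, and primes in the denominators of weights were used to prove depth bounds in \cite{averkov}.

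All of our lower bounds concern exact representation. The polynomials in our upper bounds have high degree, and we do not propose the resulting networks as practical solvers.

\section{Problem Setting and Mathematical Preliminaries}

We study parametric convex QPs of the form
\begin{equation}\label{eq:QP}
\underset{z}{\mathrm{min.}}\quad \tfrac12 z^THz+(f+F\theta)^Tz
\qquad\mathrm{s.t.}\quad Gz=h+E\theta,\quad Az\le b+S\theta,
\end{equation}
where $H=H^T\succeq0$ and $\theta\in\reals^n$ is the parameter. The data are rational and have total binary encoding length $L$. Let $\Theta$ be the polyhedron of parameters for which \eqref{eq:QP} is feasible.

\begin{ass}\label{ass:unique}
The set $\Theta$ has nonempty interior, and \eqref{eq:QP} has a unique solution $z^*(\theta)$ for every $\theta\in\Theta$.
\end{ass}

Existence and uniqueness hold, for example, if $H$ is positive definite on the kernel of $G$. We impose no constraint qualification. Throughout, $\poly(\cdot)$ denotes a polynomial bound with absolute constants.

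\subsection{Piecewise Affine Functions and Networks}

Let $\Theta\subseteq\reals^n$ be any polyhedron with nonempty interior. A continuous function $\kappa:\Theta\to\reals$ is piecewise affine (PWA) if its graph is covered by the graphs of finitely many affine functions. Its \emph{pieces} are the affine functions that agree with it on a nonempty open set. These open sets have a dense union in $\Theta$, so the pieces alone cover the graph. We call $\kappa$ rational if its pieces have rational coefficients, meaning slopes and offsets. In that case we define
\[
\Lambda(\kappa)=\text{the least common denominator of all coefficients of all pieces of }\kappa .
\]
For vector valued functions the denominator is taken over all components.

A \emph{network} is a directed acyclic graph with weighted edges and no parallel edges. Its sources carry $\theta_1,\dots,\theta_n$ and the constant $1$. Each other node forms the weighted sum of its predecessors and then applies either the identity or $\max(\cdot,0)$. A network is \emph{exact} for $\kappa$ if its output equals $\kappa(\theta)$ for every real $\theta\in\Theta$. Its \emph{depth} is the number of edges in a longest path. If the weights are rational, its \emph{length} is the total number of bits in their numerators and denominators. Conversion to the usual layered form changes the length at most polynomially.

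A \emph{circuit} is a straight line program whose gates compute $a+b$, $a-b$ or $\max(a,b)$. Since $\max(a,b)=a+\max(b-a,0)$, a circuit with $s$ gates gives a network with $O(s)$ edges and weights $\pm1$. A circuit can form $\min(a,b)=a+b-\max(a,b)$, and it can multiply by a fixed $k$-bit integer using $O(k)$ gates. Circuits that operate on bits are always called Boolean circuits.

\begin{prp}\label{prp:qp}
Under Assumption~\ref{ass:unique}, $z^*$ is a rational PWA function. Each coefficient of each piece has $\poly(L)$ bits, and $\Theta$ is defined by integer inequalities whose coefficients have $\poly(L)$ bits. For rational $\theta\in\Theta$, the vector $z^*(\theta)$ can be computed in polynomial time.
\end{prp}

\begin{proof}
Fix a subset of the inequalities, require them to be tight, and set the multipliers of the others to zero. The Karush-Kuhn-Tucker conditions then define a polyhedron. Its projection onto $(\theta,z)$ is a convex subset of the graph of $z^*$, and so it is the graph of an affine function on a closed polyhedron. Finitely many of these closed polyhedra cover $\Theta$. Hence $z^*$ is continuous and PWA.

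The facet and vertex complexities of a rational polyhedron are polynomially related \cite[Theorem 10.2]{schrijver}, and coordinate projection does not increase vertex complexity. This gives the bounds on bit lengths. The last claim is proved in \cite{ktk}.
\end{proof}

\subsection{Tools from Number Theory}

We use two classical algorithms and one theorem on expander graphs.

\begin{lmm}[{\cite[Proposition 1.39]{lll}}]\label{lmm:lll}
Given $u\in\rats^l$ and a rational $\varepsilon\in(0,1)$, a deterministic polynomial time algorithm finds $q\in\ints$ and $v\in\ints^l$ such that $1\le q\le2^{l^2}\varepsilon^{-l}$ and $\|qu-v\|_\infty\le\varepsilon$.
\end{lmm}

\begin{lmm}[{\cite[Section 5.3]{schrijver}}]\label{lmm:hnf}
Given a system of linear equations with integer data that has an integer solution, a deterministic polynomial time algorithm finds such a solution, together with a basis of the lattice of integer solutions of the homogeneous system.
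\end{lmm}

\begin{lmm}[{\cite[Theorem 1]{sgv}, extending \cite{bg}}]\label{lmm:expand}
Suppose $U,V\in\SL_2(\rats)$ generate a Zariski dense subgroup of $\SL_2$. For all sufficiently large primes $p$, the Cayley graphs of its reductions modulo $p$, with generators $U^{\pm1},V^{\pm1}$, form an expander family. Equivalently, there is an $\varepsilon>0$, independent of $p$, such that every real function $\psi$ of mean zero on the reduced group satisfies
\begin{equation}\label{eq:gap}
\max\{\|\psi\circ U-\psi\|_2,\ \|\psi\circ V-\psi\|_2\}\ge\varepsilon\|\psi\|_2,
\end{equation}
where $U$ and $V$ act by left multiplication.
\end{lmm}

\section{The Branch-Free Evaluation Algorithm}\label{s:algo}

In this section $\kappa:\Theta\to\reals$ is any rational PWA function on a rational polyhedron with nonempty interior, and $\Lambda=\Lambda(\kappa)$. Choose an integer $B\ge1$ such that $2^B$ bounds the magnitudes of the coefficients of the pieces of $\Lambda\kappa$, and of some system of integer inequalities defining $\Theta$. Set $l=n+1$ and define
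\[
\cone_+=\{(t\theta,t)\mid\theta\in\Theta,\ t>0\},\qquad \phi(t\theta,t)=t\Lambda\kappa(\theta).
\]
At each point of $\cone_+$ we have $\phi(x)=g^Tx$, where $g\in\ints^l$ is the coefficient vector of a piece of $\Lambda\kappa$. Let $\BC(\mu)$ be the size of a smallest Boolean circuit that computes the integer $\phi(x)$ for all $x\in\cone_+\cap\ints^l$ with $\|x\|_\infty<2^\mu$.

The idea is to write a real input $x$ as a combination of at most $l$ short integer vectors, at successively smaller scales. At scale $\rho$ a circuit can represent bits by the numbers $0$ and $\rho$, and so it can run any Boolean computation. However, these bits can only control real quantities that are not much larger than $\rho$, and the ratio between two scales can be arbitrarily large. We therefore arrange for each stage to act only on integer linear forms in $x$ from which all larger scales have cancelled.

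The method is summarized in Algorithms~\ref{algo:eval} and \ref{algo:plan}. They use the constants
\[
\Gamma=l\,2^{B+1},\quad Q=2^{l^2}(4\Gamma)^l,\quad K=\lceil\log_2(4\Gamma Q)\rceil,\quad M=\Gamma Q+1,\quad W=4l^2,
\]
and $\mathbf 1$ denotes the vector of ones. Section~\ref{ss:homog} extends $\phi$ to the closure of $\cone_+$, and Section~\ref{ss:outer} proves that the algorithms are correct. Section~\ref{ss:inner} removes the test, the division and the floor operation.

\begin{algorithm}[ht]
\caption{Evaluate $\phi$ at a real point}\label{algo:eval}
\begin{algorithmic}[1]
\Require $x\in\cone_+$, shifts $\omega_1,\dots,\omega_l\in\{0,\dots,W-1\}$
\State $x_1\gets x$, \ $y_0\gets x$, \ $s_0\gets0$
\For{$i=1,\dots,l$}
  \State $\rho_i\gets\|x_i\|_\infty$
  \If{$\rho_i=0$}
    \State $x_{i+1}\gets0$, \ $y_i\gets0$, \ $s_i\gets s_{i-1}$
  \Else
    \State $d_i\gets\lfloor2^K(x_i/\rho_i+\mathbf 1)+(\omega_i/W)\mathbf 1\rfloor$
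    \State $(q_i,v_i,C_i,c_i)\gets\textsc{Plan}(d_1,\dots,d_i)$
    \State $x_{i+1}\gets q_ix_i-\rho_iv_i$, \ $y_i\gets C_iy_{i-1}$, \ $s_i\gets s_{i-1}+c_i^Ty_{i-1}$ \label{line:update}
  \EndIf
\EndFor
\State \Return $s_l$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The integer computation $\textsc{Plan}(d_1,\dots,d_i)$}\label{algo:plan}
\begin{algorithmic}[1]
\State $w_0\gets0$, \ $g_0\gets0$, \ $Z_0\gets I$
\For{$j=1,\dots,i$}
  \State Apply Lemma~\ref{lmm:lll} to $2^{-K}d_j-\mathbf 1$ with $\varepsilon=1/(4\Gamma)$ to obtain $(q_j,v_j)$
  \State $w_j\gets Mw_{j-1}+v_j$
  \State Apply Lemma~\ref{lmm:hnf} to the system $g^Tw_k=\phi(w_k)$, $k=1,\dots,j$ \label{line:system}
  \State Let $g_j$ be the solution, and let the rows of $Z_j$ be the basis, padded with zeros to $l$ rows
\EndFor
\State Use Lemma~\ref{lmm:hnf} to find integer $C_i,c_i$ with $Z_i=C_iZ_{i-1}$ and $(g_i-g_{i-1})^T=c_i^TZ_{i-1}$ \label{line:transfer}
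\State \Return $(q_i,v_i,C_i,c_i)$
\end{algorithmic}
\end{algorithm}

\begin{rmk}
The recursion for $x_i$ is the decomposition of Frank and Tardos \cite{frank}, applied to rounded data. Recovering $x$ from it would require division by the input dependent integers $q_i$, which Theorem~\ref{thm:lower} shows to be expensive for a network. The new ingredient is the recursion for $(y_i,s_i)$ along a chain of lattices. It avoids these divisions and keeps each multiplication at its own scale.
\end{rmk}

\subsection{The Homogenized Function}\label{ss:homog}

Let $\cone$ be the closure of $\cone_+$. It is the cone defined by the homogenized inequalities of $\Theta$ together with $t\ge0$. A \emph{test vector} is an $a\in\ints^l$ with $\|a\|_1\le\Gamma$. The normals that define $\cone$ are test vectors, and so are the differences of pieces. We say that $w$ \emph{conforms} to $x$ if, for every test vector $a$, the number $a^Tw$ is zero or has the same sign as $a^Tx$.

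Fix an integer point $e\in\cone_+$ with $\poly(n+B)$ bits, which exists by \cite[Theorem 10.2]{schrijver}, and let $\tau=\Gamma\|e\|_\infty+1$.

\begin{prp}\label{prp:homog}
The function $\phi$ has the following properties:
\begin{enumerate}[(i)]
\item It extends continuously to $\cone$.
\item For each $x\in\cone_+$ there is a piece $g$ such that every $w$ conforming to $x$ lies in $\cone$ and satisfies $\phi(w)=g^Tw$.
\item For each integer $w\in\cone$, we have $\phi(w)=\phi((\tau+1)w+e)-\phi(\tau w+e)$, and both arguments on the right lie in $\cone_+$.
\end{enumerate}
\end{prp}

\begin{proof}
(i): A continuous selection of finitely many linear functions on a convex set is Lipschitz, as one sees by restricting it to line segments.

(ii): A conforming $w$ satisfies the inequalities that define $\cone$. Choose a piece $g$ with $\phi(x)=g^Tx$. Every test vector has constant sign on the half open segment $[x,w)$, which lies in $\cone_+$. Thus any other piece agrees with $g$ either everywhere or nowhere on this segment. The subset of the segment where $\phi$ agrees with $g$ is relatively closed. Its complement is the finite union of the sets where $\phi$ agrees with a piece of the second kind, so it is also relatively closed. By connectedness $\phi$ agrees with $g$ on $[x,w)$, and by continuity also at $w$.

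(iii): Let $x=\tau w+e\in\cone_+$. For a test vector $a$, the number $a^Tw$ is an integer and $|a^Te|<\tau$. Hence $w$, $x$ and $x+w$ all conform to $x$, and the identity follows from (ii).
\end{proof}

\subsection{Outer Rounding Iterations}\label{ss:outer}

\begin{prp}\label{prp:correct}
For every $x\in\cone_+$ and every choice of shifts, Algorithm~\ref{algo:eval} is well defined and returns $\phi(x)$, and $\rho_{i+1}\le\rho_i$ for all $i$. Moreover, there are integers $D,\mu\le\poly(n+B)$, independent of $x$ and the shifts, such that whenever $\rho_i>0$:
\begin{enumerate}[(i)]
\item The entries of $q_i,v_i,C_i,c_i$ have magnitude less than $2^D$, and $\|y_{i-1}\|_\infty\le2^D\rho_i$.
\item These integers are obtained from $d_1,\dots,d_i$ by a fixed Boolean circuit of size at most $\poly(n+B)+2l\,\BC(\mu)$.
\end{enumerate}
\end{prp}

\begin{proof}
The quantities $x_i,d_i,q_i,v_i,w_i$ do not depend on the lattice computations, so we analyze them first.

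\emph{Termination.} Suppose $\rho_i>0$ and let $u=x_i/\rho_i$. The vector $2^{-K}d_i-\mathbf 1$ is within $2^{-K}$ of $u$ in each coordinate, and $1\le q_i\le Q$. Therefore
\begin{equation}\label{eq:contract}
\frac{\|x_{i+1}\|_\infty}{\rho_i}=\|q_iu-v_i\|_\infty\le\frac1{4\Gamma}+Q2^{-K}\le\frac1{2\Gamma}.
\end{equation}
In particular $\|v_i\|_\infty\le Q$. If a coordinate of $u$ belongs to $\{0,1,-1\}$, then the same coordinate of $q_iu-v_i$ is an integer of magnitude less than one, and so it vanishes. The support of $x_{i+1}$ is thus strictly contained in that of $x_i$. Hence there is an $m\le l$ with $\rho_m>0$ and $x_{m+1}=0$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
x=\sum_{j<i}\frac{\rho_jv_j}{q_1\cdots q_j}+\frac{x_i}{q_1\cdots q_{i-1}},\qquad 1\le i\le m+1.
\end{equation}

\emph{Signs.} Let $a$ be a test vector and let $i\le m$. We have $q_ia^Tx_i=\rho_ia^Tv_i+a^Tx_{i+1}$, and \eqref{eq:contract} gives $|a^Tx_{i+1}|\le\rho_i/2$. Thus $a^Tx_i$ has the sign of the integer $a^Tv_i$ if that integer is nonzero, and the sign of $a^Tx_{i+1}$ otherwise. It follows that $a^Tx$ has the sign of the first nonzero number among $a^Tv_1,\dots,a^Tv_m$.

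Since $|a^Tv_j|\le\Gamma Q<M$, the number $a^Tw_i$ has the sign of the first nonzero number among $a^Tv_1,\dots,a^Tv_i$, and it is zero if there is none. So $w_1,\dots,w_m$ all conform to $x$. By Proposition~\ref{prp:homog}(ii) they lie in $\cone$, and a single $g\in\ints^l$ satisfies
\begin{equation}\label{eq:common}
\phi(x)=g^Tx,\qquad\phi(w_j)=g^Tw_j,\quad j=1,\dots,m.
\end{equation}

\emph{Lattices.} By \eqref{eq:common}, the systems in Line~\ref{line:system} of Algorithm~\ref{algo:plan} have integer solutions. The rows of $Z_i$ and the vector $g_i-g_{i-1}$ are integer vectors orthogonal to $w_1,\dots,w_{i-1}$. They therefore lie in the lattice generated by the rows of $Z_{i-1}$, and Line~\ref{line:transfer} succeeds. All subroutines are deterministic, so successive calls to \textsc{Plan} reproduce the same $g_j$ and $Z_j$. By induction,
\[
y_i=Z_ix,\qquad s_i=g_i^Tx,\qquad 0\le i\le m.
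\]
The vectors $w_1,\dots,w_i$ and $v_1,\dots,v_i$ span the same space. By \eqref{eq:unroll}, $x$ lies in this space for $i=m$, and $g_m-g$ is orthogonal to it. Hence $s_l=s_m=g^Tx=\phi(x)$.

\emph{Sizes.} The entries of $d_j$, $q_j$, $v_j$, $w_j$ and $\phi(w_j)$ have $\poly(n+B)$ bits. Each pair $(g_j,Z_j)$ is computed in polynomial time directly from these numbers, without using earlier pairs. So $g_j$ and $Z_j$, and in turn $C_i$ and $c_i$, have $\poly(n+B)$ bits. Applying $Z_{i-1}$ to \eqref{eq:unroll} yields
\[
y_{i-1}=\frac{Z_{i-1}x_i}{q_1\cdots q_{i-1}},
\]
which proves (i). Finally, \textsc{Plan} runs in time $\poly(n+B)$ apart from at most $l$ evaluations of $\phi$. By Proposition~\ref{prp:homog}(iii), each reduces to two evaluations at integer points of $\cone_+$ with $\poly(n+B)$ bits. This proves (ii).
\end{proof}

\subsection{Inner Boolean Computations}\label{ss:inner}

No continuous function performs the floor operation everywhere. We therefore build a circuit that may fail on some inputs, and use the shifts to make failure unlikely at any given input. Digit extraction by networks is a standard technique, see e.g.\ \cite{bartlett}.

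\begin{prp}\label{prp:circuit}
For every shift vector $\omega$ there is a circuit $\mathcal N_\omega$, with input $x\in\reals^l$ and at most $s=\poly(n+B)(1+\BC(\mu))$ gates, such that for uniformly random $\omega$,
\[
\Pr[\mathcal N_\omega(x)\ne\phi(x)]\le\tfrac14\qquad\text{for every }x\in\cone_+ .
\]
\end{prp}

\begin{proof}
We say that a bit $\delta\in\{0,1\}$ is stored at scale $\rho\ge0$ if some gate carries the value $\delta\rho$. Integers are stored in binary, as differences of two nonnegative integers. Given a gate that carries $\rho$, four operations are available.

\emph{Logic.} The Boolean operations AND, OR and NOT are implemented by $\min$, $\max$ and subtraction from $\rho$.

\emph{Lowering the scale.} If $0\le\rho'\le\rho$, then $\delta\rho'=\min(\delta\rho,\rho')$.

\emph{Multiplication.} If $|y|\le2^D\rho$, then
\begin{equation}\label{eq:gate}
\delta y=\max\bigl(\min(y,2^D\delta\rho),\,-2^D\delta\rho\bigr).
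\end{equation}
Summing over binary digits multiplies $y$ by a stored $D$-bit integer with $O(D^2)$ gates.

\emph{Rounding.} Let $\rho>0$, $|y|\le\rho$, and $t=W2^K(y/\rho+1)+\omega_i$, so that $0\le t<W2^{K+2}$. For $k=K+1,\dots,0$, set
\[
\delta_k=\min\bigl(\max(t-W2^k+1,\,0),\,1\bigr),\qquad t\gets t-W2^k\delta_k .
\]
These steps produce the binary digits of $\lfloor t/W\rfloor$, unless $t\in(W2^k-1,W2^k)$ at some step. Correct steps preserve $t$ modulo $W$. Failure therefore requires the initial value of $t$ modulo $W$ to lie in $(W-1,W)$. For given $y$ and $\rho$, this happens for at most one of the $W$ values of $\omega_i$. After the formulas are multiplied through by $\rho$, they use only circuit operations on $y$ and $\rho$, and they store the digits at scale $\rho$.

Stage $i$ of $\mathcal N_\omega$ first computes $\rho_i$. It then extracts $d_i$, lowers $d_1,\dots,d_{i-1}$ to scale $\rho_i$, and simulates the Boolean circuit for \textsc{Plan}. Finally, it performs Line~\ref{line:update} of Algorithm~\ref{algo:eval} using \eqref{eq:gate}. The real factors in that line are $\rho_i$ and the entries of $x_i$ and $y_{i-1}$, all of which have magnitude at most $2^D\rho_i$ by Proposition~\ref{prp:correct}. If $\rho_i=0$, then all stored bits and all products \eqref{eq:gate} are zero. The same gates then perform the first branch of Algorithm~\ref{algo:eval}, and no test is needed.

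The circuit thus reproduces Algorithm~\ref{algo:eval} unless the failure condition for rounding holds at some coordinate of some $x_i$ in that algorithm. The vector $x_i$ depends only on $x$ and $\omega_1,\dots,\omega_{i-1}$. Hence this event has probability at most $l^2/W=1/4$.
\end{proof}

\section{Complexity Analysis}

We first remove the possibility of failure by taking a median of independent copies. This follows the derandomization argument of Adleman \cite{adleman} and its versions for real inputs \cite{cucker,jukna}. Medians are used in \cite{lu} to repair approximating networks near their rounding thresholds.

\begin{thm}[Exact synthesis]\label{thm:synthesis}
Let $\kappa:\Theta\to\reals$ be a rational PWA function on a rational polyhedron with nonempty interior, and define $\Lambda$, $B$ and $\BC$ as in Section~\ref{s:algo}. For some $\mu\le\poly(n+B)$, there is a circuit with inputs $(\theta,1)$ and $\poly(n+B+\BC(\mu))$ gates whose output is $\Lambda\kappa(\theta)$ for every $\theta\in\Theta$. Consequently, $\kappa$ has an exact network of length
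\[
\poly(n+B+\BC(\mu))+O(\log\Lambda),
\]
in which every weight is $\pm1$ except for one weight $1/\Lambda$.
\end{thm}

\begin{proof}
Let $s$ be as in Proposition~\ref{prp:circuit} and set $\Gamma'=2^{s+1}+\Gamma$. Call two points of $\cone_+$ equivalent if every integer linear form of $1$-norm at most $\Gamma'$ has the same sign at both. There are $J\le(2\Gamma'+1)^l$ such forms. An arrangement of $J$ hyperplanes in $\reals^l$ has at most $(2J+1)^l$ faces, so the number of equivalence classes is $2^{O(l^2(s+\log\Gamma))}$.

Fix a class and a shift vector $\omega$. We claim that on this class the $k$th gate of $\mathcal N_\omega$ equals a fixed integer linear form of $1$-norm at most $2^k$. This follows by induction, since the choice made by a maximum gate is determined by the sign of a form of norm at most $\Gamma'$. By Proposition~\ref{prp:homog}(ii), $\phi$ also equals a fixed form on the class, of norm at most $\Gamma$. Thus $\mathcal N_\omega-\phi$ is one of the forms that define the classes, and it vanishes either everywhere or nowhere on the class.

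Now draw an odd number $R$ of independent shift vectors. At a given point, Proposition~\ref{prp:circuit} and Hoeffding's inequality show that at least half of the circuits are wrong with probability at most $\exp(-R/8)$. Take a union bound over one representative of each class. For some $R=O(l^2(s+\log\Gamma))$, with probability at least $1/2$, a strict majority of the circuits is correct at every point of $\cone_+$ simultaneously.

Fix such a choice of shifts. The median of the $R$ outputs equals $\phi$ on $\cone_+$, and a sorting network computes it with $O(R^2)$ further gates. Setting $x=(\theta,1)$ proves the first claim. Multiplying the output by $1/\Lambda$ proves the second.
\end{proof}

The next theorem shows that the dependence on both $\Lambda$ and $\BC$ is necessary. It also covers irrational weights, such as those produced by Cholesky factorizations and eigendecompositions. We write $\mathrm{ht}(w)$ for the absolute logarithmic Weil height of an algebraic number $w$. For a reduced fraction, $\mathrm{ht}(a/b)=\ln\max(|a|,|b|)$.

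\begin{thm}[Lower bounds]\label{thm:lower}
Consider an exact network for a rational PWA function $\kappa$, and let $\Lambda=\Lambda(\kappa)$.
\begin{enumerate}[(i)]
\item If the weights are algebraic, then their heights sum to at least $\ln\Lambda$. If they are rational, then the length is at least $\log_2\Lambda$.
\item Suppose $\kappa$ is scalar and each coefficient of each piece has denominator at most $2^{B'}$. If the network has arbitrary real weights, $\nu$ nodes and depth $d$, then $\log_2\Lambda\le\nu^d(B'+d\log_2\nu)$.
\item If $\kappa$ is scalar and the network is rational with length $\ell$, then $\BC(\mu)\le\poly(n+\mu+\ell)$ for all $\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
Each piece agrees with $\kappa$ on an open set. This set contains a smaller open set on which every ReLU node acts either as the identity throughout or as zero throughout. Expanding the output there shows that each coefficient $c$ of the piece has the form
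\begin{equation}\label{eq:paths}
c=\sum_{\pi}\chi_c(\pi)\prod_{w\in\pi}w,\qquad\chi_c(\pi)\in\{0,1\}.
\end{equation}
Here $\pi$ runs over the paths from a source to an output, and $w$ runs over the weights on $\pi$.

(i): Let $\mathbb K$ be a number field containing the weights. Suppose $p^k$, with $k\ge1$, is the exact power of a prime $p$ dividing $\Lambda$. Then some coefficient $c$ has $|c|_v=p^k$ at every place $v$ of $\mathbb K$ above $p$, where $|\cdot|_v$ extends the $p$-adic absolute value. A path uses each edge at most once. The ultrametric inequality and \eqref{eq:paths} therefore give
\[
k\ln p\le\sum_w\ln\max(1,|w|_v),
\]
where the sum is over all edges. Average over $v$ with the weights $[\mathbb K_v:\rats_p]/[\mathbb K:\rats]$, which sum to one, and then sum over the primes dividing $\Lambda$. The left side becomes $\ln\Lambda$, and the right side is at most $\sum_w\mathrm{ht}(w)$ by the definition of the height. The height of a rational weight is at most $\ln2$ times its number of bits.

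(ii): A path is determined by its set of at most $d$ nodes other than the output, so there are at most $\nu^d$ paths. Among the vectors $\chi_c$, choose a basis $\chi_{c_1},\dots,\chi_{c_r}$ of their span, so that $r\le\nu^d$. The case $r=0$ is trivial. Otherwise, let $\Delta$ be a nonzero $r\times r$ minor of the matrix formed by these vectors. Then $|\Delta|\le r^r$.

By Cramer's rule, every $\Delta\chi_c$ is an integer combination of the basis. By \eqref{eq:paths}, $\Delta c$ is the same integer combination of $c_1,\dots,c_r$. Hence $\Lambda$ divides $\Delta$ times the product of the denominators of $c_1,\dots,c_r$. This gives $\log_2\Lambda\le r(B'+\log_2r)$.

(iii): Consider an input $\theta=y/t$, where $y$ and $t$ have $\mu$-bit integer entries. The path expansion applies to every node. It shows that each node value has magnitude $2^{O(\ell+\mu)}$, and has a denominator dividing $t$ times the product of the denominators of the weights. The network can thus be evaluated exactly in polynomial time. Multiplying by $t\Lambda$ gives $\phi(y,t)$, and $\log_2\Lambda\le\ell$ by (i).
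\end{proof}

For QPs the Boolean complexity is always polynomial, so only $\Lambda$ remains.

\begin{thm}[Exact networks for QPs]\label{thm:qp}
Let Assumption~\ref{ass:unique} hold, and let $\ell^*$ be the least length of an exact rational network for $z^*$. Then
\[
\log_2\Lambda(z^*)\ \le\ \ell^*\ \le\ \poly\bigl(L+\log\Lambda(z^*)\bigr).
\]
In particular, a family of such QPs has exact networks of length polynomial in $L$ if and only if $\log\Lambda(z^*)$ is polynomially bounded in $L$.
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, apply Theorem~\ref{thm:synthesis} to each component of $z^*$. By Proposition~\ref{prp:qp}, we may take $B\le\poly(L)+\log_2\Lambda(z^*)$, and $\BC(\mu)\le\poly(L+\mu+\log\Lambda(z^*))$.
\end{proof}

\section{Applications}

\subsection{Model Predictive Control}

Fix nonzero rationals $\alpha,\beta$ and positive rationals $q,r$, and consider the tracking problem
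\begin{subequations}\label{eq:mpc}
\begin{gather}
\underset{\xi,u}{\mathrm{min.}}\quad\frac12\sum_{k=0}^{N-1}\Bigl(q(\xi_{k+1}-\bar\xi_{k+1})^2+ru_k^2\Bigr),\\
\mathrm{s.t.}\quad\xi_{k+1}=\alpha\xi_k+\beta u_k,\quad|u_k|\le1,\quad k=0,\dots,N-1.
\end{gather}
\end{subequations}
The parameter $\theta=(\xi_0,\bar\xi_1,\dots,\bar\xi_N)\in\reals^{N+1}$ consists of the measured state and the previewed reference. Assumption~\ref{ass:unique} holds, and the control law is $\kappa_N(\theta)=u_0^*(\theta)$.

\begin{thm}[Exact MPC laws]\label{thm:mpc}
There are constants $c>0$, $p_0$ and $N_0$, depending only on $\alpha,\beta,q,r$, such that for all $N\ge N_0$:
\begin{enumerate}[(i)]
\item Every prime $p$ with $p_0<p\le2^{3cN}$ divides $\Lambda(\kappa_N)$.
\item Every exact rational network for $\kappa_N$, of any depth, has length at least $2^{cN}$. For algebraic weights, the heights sum to at least $2^{cN}$.
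\item Every exact network for $\kappa_N$ with real weights and depth $d$ has at least $2^{cN/d}$ nodes.
\end{enumerate}
\end{thm}

\begin{proof}
We compute the feedback gain for each active set, and then show that the Riccati recursion mixes rapidly modulo $p$.

\emph{Active sets.} Let $\mathcal S\subseteq\{1,\dots,N-1\}$. Set $u_k=1$ for $k\in\mathcal S$ and $u_k=0$ otherwise. After the states are eliminated, the gradient of the cost depends on the reference through a triangular matrix with diagonal entries $-q\beta\ne0$. We can therefore choose the reference so that the gradient at $u$ equals $-1$ on $\mathcal S$ and $0$ elsewhere. Then $u$ is optimal, the active constraints have positive multipliers, and the others are strictly satisfied. The same active set is thus optimal on an open set of parameters.

\emph{Gains.} On this open set, the derivative with respect to $\xi_0$ is that of the unconstrained problem in which the inputs in $\mathcal S$ are frozen. Let $\gamma=\beta^2/r$. Dynamic programming gives
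\begin{equation}\label{eq:gain}
\frac{\partial\kappa_N}{\partial\xi_0}=-\frac\alpha\beta\,\frac{\gamma P_1}{1+\gamma P_1},
\qquad P_N=q,\qquad
P_k=\begin{cases}q+\alpha^2P_{k+1},&k\in\mathcal S,\\[2pt]
q+\dfrac{\alpha^2P_{k+1}}{1+\gamma P_{k+1}},&k\notin\mathcal S.\end{cases}
\end{equation}
All $P_k$ are positive rationals. The two updates are the fractional linear maps with matrices $T$ and $TU$, where
\[
T=\begin{bmatrix}\alpha^2&q\\0&1\end{bmatrix},\qquad U=\begin{bmatrix}1&0\\\gamma&1\end{bmatrix}.
\]

\emph{Expansion.} The matrices $U$ and $V=T^{-1}UT$ are nontrivial unipotent elements of $\SL_2(\rats)$. Their fixed points, $0$ and $-q/\alpha^2$, are distinct. In a suitable rational basis they are therefore nontrivial lower and upper unitriangular matrices. It follows that they generate a Zariski dense subgroup of $\SL_2$, and that they generate $\SL_2(\mathbb F_p)$ modulo every sufficiently large prime.

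Choose $p_0$ so that, for all $p>p_0$, this statement and Lemma~\ref{lmm:expand} apply and $\alpha,\beta,q,r$ are units modulo $p$. The recursion in \eqref{eq:gain} then commutes with reduction to the projective line $\mathbb P^1(\mathbb F_p)$, on which $T$ and $U$ act as permutations. The group $\SL_2(\mathbb F_p)$ acts transitively on this line. Lifting functions to the group shows that \eqref{eq:gap} also holds for functions of mean zero on $\mathbb P^1(\mathbb F_p)$.

Define $\mathcal A\psi=\frac12(\psi\circ T+\psi\circ TU)$. This operator preserves the mean and does not increase the $2$-norm. Let $\psi$ have mean zero and set $\eta=\psi\circ T^2$. Since $TUT=T^2V$, we have
\[
\mathcal A^2\psi=\tfrac14\bigl(\eta+\eta\circ U+\eta\circ V+\eta\circ VU\bigr).
\]
Each of the four functions has norm $\|\psi\|_2$. By \eqref{eq:gap} and the parallelogram law, at least one of $\eta+\eta\circ U$ and $\eta+\eta\circ V$ has norm at most $\sqrt{4-\varepsilon^2}\,\|\psi\|_2$. Hence
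\[
\|\mathcal A^2\psi\|_2\le\lambda\|\psi\|_2,\qquad\lambda=\tfrac14\bigl(2+\sqrt{4-\varepsilon^2}\bigr)<1,
\]
where $\lambda$ does not depend on $p$.

\emph{Denominators.} Let $\psi$ be the indicator function of the point $-1/\gamma$ minus its mean $1/(p+1)$. With counting measure, $\|\psi\|_2\le1$. The fraction of the sets $\mathcal S$ for which $P_1\equiv-1/\gamma\pmod p$ equals
\[
\frac1{p+1}+(\mathcal A^{N-1}\psi)(q)\ \ge\ \frac1{p+1}-\lambda^{\lfloor(N-1)/2\rfloor}.
\]
If $c$ is small enough and $N$ is large, this is positive for all $p_0<p\le2^{3cN}$. For such a set $\mathcal S$, the number $\gamma P_1$ is a unit modulo $p$, while the positive rational $1+\gamma P_1$ is divisible by $p$. So $p$ divides the denominator of the gain in \eqref{eq:gain}, which proves (i).

Chebyshev's estimate $\sum_{p\le t}\ln p=\Omega(t)$ now gives $\ln\Lambda(\kappa_N)\ge2^{2cN}$ for large $N$. Claim (ii) follows from Theorem~\ref{thm:lower}(i). For (iii), Proposition~\ref{prp:qp} allows us to take $B'=N^{O(1)}$ in Theorem~\ref{thm:lower}(ii). If $\nu^d<2^{cN}$, we would obtain $\log_2\Lambda(\kappa_N)\le2^{cN}N^{O(1)}$, which is false for large $N$.
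\end{proof}

The law $\kappa_N$ has at most $3^N$ pieces, each with coefficients of polynomial bit length. Theorem~\ref{thm:synthesis} therefore shows that its shortest exact rational network has length $2^{\Theta(N)}$. Conditioning is not the cause: when $|\alpha|<1$, the condition number of the condensed Hessian is bounded independently of $N$.

\begin{rmk}
Branches and loops do not avoid the storage bound. Consider a program whose real arithmetic consists of additions, subtractions, comparisons, and multiplications by finitely many stored rational constants. Suppose it halts with output $\kappa_N(\theta)$ for every $\theta$. It has countably many execution paths, so by Baire's theorem each piece of $\kappa_N$ is the affine function computed along some path. Every prime in Theorem~\ref{thm:mpc}(i) must then divide the denominator of a stored constant. Solvers that factorize online escape this bound because they divide by numbers that depend on the current problem.
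\end{rmk}

\begin{rmk}
Suppose that the weights of exact networks for $\kappa_N$ could be generated from the constant $1$ by $N^{O(1)}$ arithmetic operations, with no limit on word length. Track numerators and denominators separately, and multiply the denominators together. This gives a nonzero multiple of every prime in Theorem~\ref{thm:mpc}(i), using $N^{O(1)}$ ring operations. Multiplying by $p_0!$ and squaring $O(N)$ times gives a nonzero multiple of $k!$ for all $k\le2^{3cN}$. This would contradict the unproved hypothesis of Shub and Smale \cite{shub} that no sequence of nonzero multiples of $k!$ can be computed in $(\log k)^{O(1)}$ ring operations.
\end{rmk}

\subsection{Problems with Small Denominators}

\begin{cor}\label{cor:comb}
Let $\mathcal P_n\subset\reals^n$ be a family of nonempty polytopes whose vertices are integer vectors with $n^{O(1)}$ bits, and let $\kappa_n(\theta)=\max\{\theta^Tz\mid z\in\mathcal P_n\}$. The following are equivalent:
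\begin{enumerate}[(i)]
\item Boolean circuits of size $(n+\mu)^{O(1)}$ compute $\kappa_n$ on integer vectors with $\mu$-bit entries.
\item Circuits with $n^{O(1)}$ additions, subtractions and maxima compute $\kappa_n$ on all of $\reals^n$.
\item The functions $\kappa_n$ have exact rational networks of length $n^{O(1)}$.
\end{enumerate}
In particular, (ii) and (iii) hold for the assignment problem and for maximum weight matching in general graphs.
\end{cor}

\begin{proof}
Here $\Lambda=1$, $B=n^{O(1)}$ and $\phi(y,t)=\kappa_n(y)$. Theorem~\ref{thm:synthesis} shows that (i) implies (ii). Every circuit gives a network, so (ii) implies (iii). Theorem~\ref{thm:lower}(iii) shows that (iii) implies (i). The two examples are solvable in polynomial time \cite{edmonds}, and so they satisfy (i).
\end{proof}

\begin{cor}
The solution map has an exact rational network of length $\poly(L)$ in each of the following cases:
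\begin{enumerate}[(i)]
\item Problem \eqref{eq:QP} satisfies Assumption~\ref{ass:unique}, $H=0$, the matrix $[G^T\ A^T]$ is totally unimodular, and $h,E,b,S$ are integer.
\item The problem is to minimize $\frac12\|z-\theta\|_2^2$ subject to $z_i\le z_j$ for each arc $(i,j)$ of an arbitrary directed graph.
\end{enumerate}
\end{cor}

\begin{proof}
(i): A unique solution of a linear program is a vertex. It therefore solves a square subsystem of the constraints with determinant $\pm1$, and so $\Lambda=1$.

(ii): The components of $z^*$ that share a common value can be moved together by a small amount in either direction without losing feasibility. That value is therefore the mean of the corresponding components of $\theta$. Hence $\Lambda$ divides $\mathrm{lcm}(1,\dots,n)=2^{O(n)}$.

In both cases the claim follows from Theorem~\ref{thm:qp}.
\end{proof}

\section{Conclusions}

For a rational parametric convex QP with unique solutions and a full dimensional parameter set, the common denominator of the affine pieces determines the length of the shortest exact rational ReLU network, up to a polynomial in its logarithm and the length of the data. The underlying simulation theorem gives polynomial size networks for matching and other polynomial time problems with integer slopes. In contrast, the constrained Riccati recursion for a scalar plant with reference preview produces exponentially many primes, and forces exponential length.

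Two questions remain open. Our construction chooses its shifts at random, and a deterministic polynomial time construction would be of interest. We also have not determined how many nodes an exact MPC network needs when both its depth and its real weights are unrestricted.

\end{document}
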